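# Instrumental variables regression: a bootstrap likelihood ratio test with dimension-free accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear hypothesis on the $J$ coefficients of the IV regression of Koziuk and Spokoiny is tested by their likelihood ratio statistic with a corrected multiplier bootstrap. On balanced designs the size error is $O(n^{-1/2})$, uniformly over all $J$ up to a fixed fraction of $n$ and over the number of restrictions. The errors may be heteroskedastic and need eight moments. The original bound has order $J^{3/2}n^{-1/2}$.

## 1 Introduction

Koziuk and Spokoiny [1] calibrate a likelihood ratio test by a multiplier bootstrap. For $n$ observations, $J$ coefficients and $K$ instruments, their main theorem bounds the error in level, with probability $1-C_2e^{-x}$, by
$$C_0\frac{J^{3/2}}{\sqrt{Kn}}+C_1\sqrt{\frac{J\log J+x}{Kn}}.\tag{1.1}$$
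This paper removes the dimension from the bound (Theorem 5.4). On balanced designs the error is at most $C/\sqrt n$, even when the numbers of tested and nuisance coefficients are both proportional to $n$. In that regime the known Gaussian approximation bounds [3, 4, 5] do not tend to zero, and the test of [6] is justified only asymptotically.

The statistic is that of [1], but the critical value is different. A change is needed, since the original bootstrap can fail completely when $J\asymp n$ (Proposition 6.1).

## 2 Parametric IV regression

Observe $(Y_i,X_i,W_i)$, $i=1,\dots,n$, where $W_i\in\mathbb R^K$ holds the instruments. Let $\Psi=(\psi_1,\dots,\psi_J)^T$ be basis functions. As in the main theorem of [1], there is no non-parametric bias. Put $Z^i=W_iY_i\in\mathbb R^K$ and $\eta^i=W_i\Psi(X_i)^T\in\mathbb R^{K\times J}$. The quasi log-likelihood is
$$L(\theta)=-\frac12\sum_{i=1}^n\|Z^i-\eta^i\theta\|^2-\frac12\|G\theta\|^2,$$
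where $G$ is a symmetric penalty matrix. In [1], $G=\sqrt\lambda I$.

Each $\eta^i$ has rank at most one. Write $\eta^i=a_ix_i^T$, with a unit vector $a_i$ determined by $\eta^i$, and set $y_i=a_i^TZ^i$. Let $\mathbf X$ have rows $x_i^T$. Up to a term free of $\theta$,
$$L(\theta)=-\tfrac12\|y-\mathbf X\theta\|^2-\tfrac12\|G\theta\|^2 .\tag{2.1}$$
For the target $\theta^*$, define the errors $\varepsilon=y-\mathbf X\theta^*$.

Unless stated otherwise, probabilities are conditional on the design $(\eta^1,\dots,\eta^n)$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product.

**Remark 2.1.** Replacing each instrument by $m$ copies divided by $\sqrt m$ changes neither $L$ nor its bootstrap version in [1], but multiplies $K$ by $m$. So $K$ alone cannot improve accuracy, and we compare with (1.1) at fixed $K$.

## 3 Testing a linear hypothesis: corrected bootstrap log-likelihood ratio test

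Let $\Pi$ be an orthogonal projector of rank $J_1\ge1$. The hypothesis is $\mathcal H_0:\Pi\theta^*=0$, and the statistic is
$$T_{LR}=\sup_\theta L(\theta)-\sup_{\Pi\theta=0}L(\theta).$$
By (2.1), $2T_{LR}=y^TPy$ for a known matrix $P\succeq0$.

Let $H$ be the orthogonal projector onto $\mathbf X(\ker\Pi\cap\ker G)$, and put $M=I-H$. Adding a vector of that space to $y$ changes neither supremum in (2.1), so $P=MPM$. If $G=0$ and $\mathbf X$ has rank $J$, then $P$ is a projector of rank $J_1$ and $H+P$ is the hat matrix. The diagonal entries of the hat matrix are the *leverages*.

The following objects depend only on the design:
$$N=M\circ M,\qquad w=N^{-1}(P_{11},\dots,P_{nn})^T,\qquad A=P-M\operatorname{diag}(w)M .$$
Let $B$ be the symmetric solution of the linear system
$$\mathcal M(B)_{kl}:=\sum_{i,j}B_{ij}\big(M_{ik}^2M_{jl}^2+2M_{ik}M_{il}M_{jk}M_{jl}\big)=2A_{kl}^2,\qquad 1\le k,l\le n.\tag{3.1}$$
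Section 4 shows that $N$ and $\mathcal M$ are invertible.

**Corrected multiplier bootstrap procedure.**

- From the residuals $e=My$ compute
$$(\hat\sigma_i^2)_{i\le n}=N^{-1}(e\circ e),\qquad \hat\Omega=P^{1/2}\operatorname{diag}(\hat\sigma_i^2)P^{1/2},\qquad \hat V=\sum_{i,j}B_{ij}e_i^2e_j^2 .$$
- Draw multipliers $u\sim\mathcal N(0,I_n)$ and set $T^\flat=u^T\hat\Omega u$. Let $z^\flat_\alpha$ be the upper $\alpha$-quantile, given the data, of $(T^\flat-\operatorname{tr}\hat\Omega)/(\sqrt2\|\hat\Omega\|_F)$. If $\hat\Omega=0$, set $z^\flat_\alpha=0$.
- With $\hat V_+=\max(\hat V,0)$, reject $\mathcal H_0$ when
$$2T_{LR}>\hat c_\alpha:=\operatorname{tr}\hat\Omega+z_\alpha^\flat\,\hat V_+^{1/2}.$$

If all $\hat\sigma_i^2$ are non-negative, $T^\flat$ has the law of $2T_{LR}$ recomputed from the responses $\hat\sigma_iu_i$. The form above also makes sense when some are negative.

**Remark 3.1.** The estimator $\hat\sigma_i^2$ is due to Hartley, Rao and Kiefer [8]; see [9] for its use with many covariates. Matrices of the form $A$ are used for many instruments in [10, 11]. A recentred and rescaled quantile of a weighted chi-square type law, with an unbiased variance estimate, is the idea of Anatolyev and Sølvsten [6], who use leave-out estimators. Here (3.1) carries the moment matching of [8] to fourth order.

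## 4 Finite sample theory

Fix $\nu\ge20$ and a level $\alpha\in[1/\nu,1/2]$. The letters $c,C$ denote positive constants that depend only on $\nu$. They are not optimized.

**Conditions.**

- **[Error]** Given the design, the $\varepsilon_i$ are independent and centred. For some $\sigma>0$, $\sigma_i^2:=\mathbb E\varepsilon_i^2\ge\sigma^2$ and $\mathbb E\varepsilon_i^8\le\nu\sigma^8$.
- **[Target]** $\theta^*$ maximizes $\mathbb EL$. Under [Error] this means $G\theta^*=0$.
- **[Design]** $P\neq0$, $\ \max_iH_{ii}\le\frac14-\frac1\nu$, and $\sum_iP_{ii}^2\le\frac14\|P\|_F^2$.
- **[Spectrum]** The eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ of $P$ satisfy $\sum_{j\ge k}\lambda_j^2\ge\|P\|_F^2/\nu$, where $k=\min(\operatorname{rank}P,20)$.

**Remark 4.1.** If $G=0$, $\mathbf X$ has rank $J$ and the leverages are at most $1/5$, then the last three conditions hold automatically. For $K=1$, the design condition of [1] is the population version of a leverage bound $1/4$.

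**Remark 4.2.** The errors in [1] are centred, independent of the regressors, and subject to an exponential moment condition. [Error] allows heteroskedasticity and heavy tails. Like the assumption of [1], it is stronger than the IV moment equations alone.

Under $\mathcal H_0$, the penalties $G=0$ and $G=\sqrt\lambda\,\Pi$ leave the nuisance coefficients unrestricted. For $G=\sqrt\lambda I$ with $\lambda>0$, the error assumption and the definition of the target force $\theta^*=0$, both here and in [1].

The accuracy is measured by two computable quantities:
$$\beta=\frac{(\sum_iP_{ii}^2)^{1/2}}{\|P\|_F},\qquad \delta=\frac{\|P\|}{\|P\|_F}\,\beta\le\beta .$$
For a projector with equal diagonal entries, $\beta=\sqrt{J_1/n}$ and $\delta=1/\sqrt n$.

Rescaling $y$ or $P$ changes neither the test nor $\beta$ and $\delta$. In the auxiliary statements and in the Appendix we therefore assume $\mathcal H_0$, the four conditions, $\sigma=1$ and $\|P\|_F=1$. Put
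$$\Sigma=\operatorname{diag}(\sigma_i^2),\qquad\Omega=P^{1/2}\Sigma P^{1/2}.$$
Then $I\preceq\Sigma\preceq CI$ and $P\preceq\Omega\preceq CP$.

### 4.1 An exact Wilks identity

**Lemma 4.1.** *We have $\frac12I\preceq N\preceq I$ and $\|w\|_\infty\le\frac83\max_iP_{ii}$. The matrix $A$ has zero diagonal, and*
$$Q:=2T_{LR}-\operatorname{tr}\hat\Omega=\varepsilon^TA\varepsilon .$$
*With $\rho_i=\sum_jA_{ij}^2$,*
$$\tfrac12\le\|A\|_F^2\le1,\qquad\|P-A\|_F\le\sqrt2\beta,\qquad\|P-A\|\le3\|P\|,\qquad\sum_i\rho_i^2\le C\delta^2 .$$

*Proof.* We have $N=I-2\operatorname{diag}(H_{ii})+H\circ H\succeq\frac12I$. The entries of $N$ are non-negative and its row sums are $M_{ii}\le1$, so $N\preceq I$. In row $i$, the diagonal entry exceeds the sum of the others by $M_{ii}(2M_{ii}-1)\ge3/8$. This gives the bounds on $\|w\|_\infty$ and $\|P-A\|$.

Next, $(P-A)_{ii}=(Nw)_i=P_{ii}$ and $\operatorname{tr}\hat\Omega=\sum_iw_ie_i^2=y^T(P-A)y$. Since $A=MAM$ and $My=M\varepsilon$, the identity follows.

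Further, $\|P-A\|_F^2=w^TNw\le2\beta^2\le\frac12$. Also $\operatorname{tr}A(P-A)=\sum_iA_{ii}w_i=0$, so $\|A\|_F^2=1-\|P-A\|_F^2$. Finally,
$$\rho_i\le2\|P\|P_{ii}+2\big(N(w\circ w)\big)_i,$$
and $\|w\circ w\|\le\|w\|_\infty\|w\|\le C\|P\|\beta=C\delta$. ∎

### 4.2 Estimation of the variances

Put $V=\operatorname{Var}Q=2\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2$ and $R=\hat\Omega-\Omega$. Collect the entries of four estimation errors in one vector:
$$\Delta=\big(\hat V-V,\ \operatorname{tr}(R\Omega),\ \|P\|R,\ R^2\big).$$
Each entry is a polynomial of degree at most four in $\varepsilon$.

**Theorem 4.2.** *System (3.1) has a unique symmetric solution, and*
$$\mathbb E\hat V=V,\qquad\mathbb E\|\Delta\|^2\le C\delta^2,\qquad\mathbb E(\operatorname{tr}R)^2\le C\beta^2 .$$

The proof is in Section 7.2. The norm $\|R\|_F$ itself need not be small when $J_1\asymp n$. The next section shows that only $\Delta$ affects the size.

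## 5 Gaussian comparison and approximation

For a matrix $D$ with singular values $s_1\ge s_2\ge\dots$, put $\tau(D)=(\sum_{j\ge20}s_j^2)^{1/2}$. This is the Frobenius distance from $D$ to the matrices of rank at most 19. For symmetric $\Gamma\ne0$, let $z(\Gamma)$ be the upper $\alpha$-quantile of $(u^T\Gamma u-\operatorname{tr}\Gamma)/(\sqrt2\|\Gamma\|_F)$. Thus $z_\alpha^\flat=z(\hat\Omega)$. Chebyshev's inequality gives $|z(\Gamma)|\le\alpha^{-1/2}$.

**Theorem 5.1 (comparison).** *Let $\Gamma,F$ be symmetric, with $c_1\le\tau(\Gamma)\le\|\Gamma\|_F\le1/c_1$ and $\|\Gamma+F\|_F\ge c_1$. Put $\omega=\|\Gamma\|\,\|F\|_F+\|F^2\|_F$. If $\omega\le c$, then*
$$|z(\Gamma+F)-z(\Gamma)|\le C\omega .$$
*Here $c$ and $C$ also depend on $c_1$.*

The critical value and the statistic use the same sample. To handle this we need a conditional anti-concentration property of a statistic $S$ at a point $x$: there is a partition $\mathcal I_1,\dots,\mathcal I_5$ of $\{1,\dots,n\}$ such that, for all values of the conditioning variables,
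$$\mathbb P\big(|S-x|\le r\ \big|\ \varepsilon_i,\ i\notin\mathcal I_g\big)\le C(r+\delta),\qquad r\ge0,\quad g=1,\dots,5.\tag{5.1}$$

**Theorem 5.2 (approximation).** *Let $\operatorname{rank}P\ge20$ and $\delta\le c$. Put $Q^\circ=\gamma^TA\gamma$ with $\gamma\sim\mathcal N(0,\Sigma)$. Then $Q^\circ$ has a density bounded by $C$, and*
$$\sup_x|\mathbb P(Q>x)-\mathbb P(Q^\circ>x)|\le C\delta .$$
*Moreover, (5.1) holds for $S=Q$ and every $x$.*

Bounds of this type for i.i.d. variables were studied by Götze and Tikhomirov [12]. Our proof uses Götze's symmetrization [13] and the splitting into independent groups used by Bentkus and Götze [14]. The next lemma plays the role of the randomized concentration inequality of Chen and Shao [15].

**Lemma 5.3.** *Assume (5.1). Let $\Theta$ be a vector-valued polynomial of degree at most four in $\varepsilon$. Then, for $r\ge0$,*
$$\mathbb P(|S-x|\le r+\|\Theta\|)\le C(r+\delta+\mathbb E\|\Theta\|).$$

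*Proof.* Let $\mathbb E_g$ integrate out the errors in $\mathcal I_g$. Every monomial of $\Theta$ misses one of the five groups, so $\prod_g(1-\mathbb E_g)\Theta=0$. Hence
$$\Theta=\sum_{g=1}^5\Theta_g,\qquad\Theta_g=\mathbb E_g\prod_{g'<g}(1-\mathbb E_{g'})\Theta .$$
Here $\Theta_g$ does not depend on group $g$, and $\mathbb E\|\Theta_g\|\le16\,\mathbb E\|\Theta\|$. On the event in question, $|S-x|\le r+5\|\Theta_g\|$ for some $g$. Apply (5.1) to each of these five events. ∎

Together these statements give the main result, which is proved in Section 7.5. Write $\bar F(x)=\mathbb P(2T_{LR}>x)$.

**Theorem 5.4.** *Under $\mathcal H_0$ and the conditions of Section 4, for all $n,J,J_1,K$ and all $\alpha\in[1/\nu,1/2]$,*
$$\big|\mathbb P(2T_{LR}>\hat c_\alpha)-\alpha\big|\le C\delta=C\,\frac{\|P\|\,(\sum_iP_{ii}^2)^{1/2}}{\operatorname{tr}P^2},\tag{5.2}$$
*and*
$$\big(\mathbb E|\bar F(\hat c_\alpha)-\alpha|^2\big)^{1/2}\le C\beta .\tag{5.3}$$
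*The constant $C$ depends only on $\nu$.*

Bound (5.2) concerns the actual size of the test. In [1] the critical value is held fixed while the probability is computed. Bound (5.3) is the counterpart of that formulation, stated in mean square because only eight moments are assumed. No condition refers to $J$ itself, so with a penalty $J$ may exceed $n$.

**Corollary 5.5.** *Let $G=0$, and assume $\mathcal H_0$ and [Error].*

*(a) Suppose $\mathbf X$ has rank $J$, the leverages are at most $1/5$, and $P_{ii}\le bJ_1/n$ for all $i$. Then the size error is at most $C\sqrt{b/n}$.*

*(b) Suppose the $x_i$ are i.i.d. centred Gaussian with non-singular covariance, and $J\le n/6$. Then the unconditional size error is at most $C/\sqrt n$.*

*(c) Suppose the $x_i$ are i.i.d., $x_i^T(\mathbb Ex_1x_1^T)^{-1}x_i\le bJ$ almost surely, and $10bJ\le n$. Then the unconditional size error is at most*
$$C\sqrt{\frac{bJ}{nJ_1}}+Je^{-n/(8bJ)} .$$

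*In (b) and (c) the test may be defined arbitrarily when [Design] fails.*

*Proof.* (a) Use Remark 4.1 and $\delta^2=\sum_iP_{ii}^2/J_1^2\le\max_iP_{ii}/J_1$.

(b) The projectors $H+P$ and $P$ have orthogonally invariant laws. A diagonal entry of such a projector of rank $q$ is $\mathrm{Beta}(q/2,(n-q)/2)$. Hence some leverage exceeds $1/5$ with probability at most $Cne^{-cn}$, and
$$\mathbb E\delta^2=\frac{J_1+2}{J_1(n+2)}\le\frac3n .$$
Average (5.2) over the design.

(c) By the matrix Chernoff inequality [16], $\mathbf X^T\mathbf X\succeq\frac n2\mathbb Ex_1x_1^T$ outside an event of probability at most $Je^{-n/(8bJ)}$. Then all leverages are at most $2bJ/n\le1/5$, and $\delta^2\le2bJ/(nJ_1)$. ∎

For example, take the trigonometric basis, $X_i=i/n$, constant $\|W_i\|$ and $J\le n/10$. Part (a) applies with $b=2$ to a test of any subset of the coefficients.

**Remark 5.1 (earlier work).** Spokoiny and Zhilova [2] treat general likelihoods when $J^3/n$ is small. For a sum of independent vectors of dimension $d$, Fang and Koike [3] obtain Gaussian and bootstrap errors of order $n^{-1/8}+(d/n)^{1/6}$ on centred balls. Zhilova [4] proves the sharp Gaussian approximation rate $\sqrt{d/n}$ on ellipsoids. Naumov, Samsonov, Spokoiny and Ulyanov [5] prove the sharp rate $d/n$ on centred balls, under a condition similar to [Spectrum].

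The last two bounds compare with the Gaussian law having the true covariance, which is unknown here. None of these bounds vanishes for $d\asymp n$. Theorem 5.4 avoids this obstruction because the estimated mean cancels the diagonal of the quadratic form exactly.

The closest work is [6]. It proves asymptotic validity for $J_1\asymp n$ under weaker leverage conditions than ours, without a rate, and it asks whether re-sampling can be corrected in that regime. A bootstrap for a different statistic, of Anderson–Rubin type with any number of instruments, is given in [7].

## 6 Sharpness and power

Consider the following *cell design*. Let $n=5J$, $K=1$, $W_i=1$, $G=0$ and $\Pi=I$. Let the $\psi_j$ be normalized indicators of $J$ cells, each containing five of the points $X_i$. All leverages equal $1/5$, and $\delta=n^{-1/2}$.

**Proposition 6.1.**

*(a) In the cell design, for large $n$, the bootstrap test of [1] never rejects.*

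*(b) In the cell design with Rademacher errors, the left side of (5.2) is at least $cn^{-1/2}$ for some $\alpha\in[1/4,1/2]$.*

*(c) Let $G=0$, let $\mathbf X$ have rank $J$, and let $\hat c$ be any function of $(y,\mathbf X)$. Take $\theta^*=0$. For i.i.d. Gaussian errors with one of the variances $1$ and $1+n^{-1/2}$,*
$$\mathbb P\big(|\bar F(\hat c)-\alpha|\ge c\sqrt{J_1/n}\big)\ge1/4 .$$

Thus the order of (5.2) is attained with $J\asymp n$. On balanced designs no critical value improves the order of (5.3).

*Proof.* (a) The bootstrap of [1] multiplies the terms of $L$ by independent $\mathcal N(1,1)$ weights. If the five weights in some cell have a negative sum, the bootstrap statistic is $+\infty$. This has probability $1-\Phi(\sqrt5)^J\to1$, so the critical value is eventually infinite.

(b) Here $e_i^2=1$, so $\hat c_\alpha$ is non-random. For $\alpha\in[1/4,1/2]$ it lies in an interval of length $O(\sqrt n)$. Since $2T_{LR}\in\frac15\mathbb Z$, the size takes only $O(\sqrt n)$ values as $\alpha$ varies. Some $\alpha$ is at distance at least $cn^{-1/2}$ from all of them.

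(c) The Kullback–Leibler divergence between the two laws of $y$ is at most $1/4$, so their total variation distance is below $1/2$. Under each law, $2T_{LR}$ is the error variance times $\chi^2_{J_1}$. The two upper $\alpha$-quantiles therefore differ by at least $cJ_1/\sqrt n$.

Under one of the laws, $\hat c$ misses the correct quantile by at least half this gap, with probability at least $1/4$. That is at least $c\sqrt{J_1/n}$ standard deviations. Apply (7.3) below. ∎

The corrected test detects alternatives of the same order as the Gaussian $F$-test.

**Proposition 6.2.** *Let $G=0$, let $\mathbf X$ have rank $J$ and leverages at most $1/5$, and assume [Error]. Let $m=P\mathbf X\theta^*\ne0$ satisfy $\|m\|_\infty\le\nu\sigma$. Then the test accepts with probability at most $C\sigma^2\sqrt{J_1}/\|m\|^2$.*

*Proof.* Take $\sigma=1$, keep the projector $P$ unnormalized, and assume $\|m\|^2\ge\sqrt{J_1}$. Now $Q=(m+\varepsilon)^TA(m+\varepsilon)$ and $\|w\|_\infty\le2/3$. Hence
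$$\mathbb EQ\ge\|m\|^2/3,\qquad\operatorname{Var}Q\le C(J_1+\|m\|^2).$$

Write $e\circ e=v+\zeta+\chi$, with $v,\zeta$ as in Section 7.1 and $\chi=2m\circ M\varepsilon+m\circ m$. Then $\mathbb E\|\chi\|^2\le C\|m\|^2$. After rescaling, (7.1) reads $\|B\|_F+\|Bv\|\le C\delta J_1\le C\sqrt{J_1}$. The estimator $\hat V$ differs from its null version by $2\chi^TB(v+\zeta)+\chi^TB\chi$. By Lemma 7.1 and Theorem 4.2,
$$\mathbb E|\hat V|\le C\sqrt{J_1}\,\|m\|^2 .$$
Acceptance requires $Q\le\|m\|^2/6$ or $\hat V\ge\alpha\|m\|^4/36$. Chebyshev's and Markov's inequalities finish the proof. ∎

## 7 Appendix

### 7.1 Moments of the squared residuals

Put $s=(\sigma_i^2)_{i\le n}$, $v=Ns$ and $\zeta=(M\varepsilon)\circ(M\varepsilon)-v$. Then $\mathbb E\zeta=0$, and $\hat\zeta:=N^{-1}\zeta$ has entries $\hat\sigma_i^2-\sigma_i^2$.

**Lemma 7.1.** *For every vector $b$ and every matrix $F$,*
$$\operatorname{Var}(b^T\zeta)\le C\|b\|^2,\qquad\operatorname{Var}(\zeta^TF\zeta)\le C\|F\|_F^2 .$$
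*The same bounds hold for $\hat\zeta$.*

*Proof.* The claim for $\hat\zeta$ follows from $\|N^{-1}\|\le2$. The first variance is that of $\varepsilon^TM\operatorname{diag}(b)M\varepsilon$, which is at most $C\|M\operatorname{diag}(b)M\|_F^2\le C\|b\|^2$. Thus $\Lambda=\operatorname{Cov}\zeta\preceq CI$.

For the second bound we may take $F$ symmetric. Then
$$\operatorname{Var}(\zeta^TF\zeta)=2\operatorname{tr}(F\Lambda F\Lambda)+\sum_{i,j,k,l}F_{ij}F_{kl}\operatorname{cum}(e_i^2,e_j^2,e_k^2,e_l^2).$$
It suffices to bound the operator norm of the $n^2\times n^2$ matrix of cumulants indexed by $(i,j)$ and $(k,l)$. We use the input–output argument of Mingo and Speicher [18].

By the Leonov–Shiryaev formula [17], the cumulant is a sum over those partitions of the eight factors $e_i,e_i,\dots,e_l,e_l$ that connect the four pairs. Each term is the product of the joint cumulants of the blocks. Singletons contribute zero. Fix a partition without singletons; by connectedness, each block meets at least two pairs.

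Let $\mathbf 1_a$ denote the coordinate vectors. The term is a contraction of tensors of two kinds.

- A block of size $m$ is the tensor $\sum_a\operatorname{cum}_m(\varepsilon_a)(M\mathbf 1_a)^{\otimes m}$.
- A pair is the tensor $\sum_a\mathbf 1_a^{\otimes3}$. One leg is free and carries the index of the pair. The other two are contracted with the blocks containing its factors.

Split the legs of such a tensor into a non-empty set of inputs and a non-empty set of outputs. The resulting operator has norm at most $C$. Indeed, the vectors $\mathbf 1_a^{\otimes p}$ are orthonormal for each $p\ge1$, $\|M\|\le1$, and cumulants of order at most eight are bounded.

Some block meets both $\{i,j\}$ and $\{k,l\}$. After relabelling within these sets, it meets $j$ and $k$. Order the tensors as follows:

1. the pair $i$, then the blocks meeting only $i$ and $j$, then the pair $j$;
2. the blocks meeting both $\{i,j\}$ and $\{k,l\}$;
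3. the pair $k$, then the blocks meeting only $k$ and $l$, then the pair $l$.

Direct each contracted leg from the earlier tensor to the later one. Regard the free legs of $i,j$ as inputs and those of $k,l$ as outputs. Every tensor now has an input and an output. So the matrix is a product of at most eight operators of bounded norm, each tensored with an identity. The number of partitions is an absolute constant. ∎

### 7.2 Variance estimators: proof of Theorem 4.2

*Solvability.* For symmetric $B$, let $\mathsf T$ be the symmetric 4-tensor with $\langle\mathsf T,z^{\otimes4}\rangle=\sum_{i,j}B_{ij}z_i^2z_j^2$. Its only possibly non-zero entries are $\mathsf T_{iiii}=B_{ii}$ and $\mathsf T_{iijj}=B_{ij}/3$ for $i\ne j$, with their permutations. Direct expansion gives
$$(M^{\otimes4}\mathsf T)_{kkll}=\tfrac13\mathcal M(B)_{kl},\qquad\langle\mathsf T,M^{\otimes4}\mathsf T\rangle=\tfrac13\langle B,\mathcal M(B)\rangle,\qquad\|\mathsf T\|^2\ge\tfrac13\|B\|_F^2 .$$

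Let $H_{(p)}$ be $H$ acting on the $p$-th tensor factor. These projectors commute, so $I-M^{\otimes4}\preceq\sum_{p=1}^4H_{(p)}$. When three indices are fixed, at most one value of the fourth gives a non-zero entry of $\mathsf T$. Hence $\langle\mathsf T,H_{(p)}\mathsf T\rangle\le\max_iH_{ii}\,\|\mathsf T\|^2$, and
$$\langle B,\mathcal M(B)\rangle\ge(1-4\max_iH_{ii})\|B\|_F^2\ge\tfrac4\nu\|B\|_F^2 .$$
So (3.1) has a unique symmetric solution, and $\|B\|_F\le C\|A\circ A\|_F\le C\delta$.

*The estimator $\hat V$.* We have $\hat V=\langle M^{\otimes4}\mathsf T,\varepsilon^{\otimes4}\rangle$. Since $\mathcal M(B)_{kk}=2A_{kk}^2=0$, the fourth moments drop out of its mean:
$$\mathbb E\hat V=\sum_{k\ne l}\mathcal M(B)_{kl}\,\sigma_k^2\sigma_l^2=V .$$
Multiply (3.1) by $\sigma_l^2$ and sum over $l$. This gives
$$(NBv)_k=2\sum_lA_{kl}^2\sigma_l^2-2\big(M(B\circ M\Sigma M)M\big)_{kk}.$$
The first sum is at most $C\rho_k$, and the entries of $M\Sigma M$ are bounded. Therefore
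$$\|B\|_F+\|Bv\|\le C\delta .\tag{7.1}$$
Since $\hat V=v^TBv+2(Bv)^T\zeta+\zeta^TB\zeta$, Lemma 7.1 gives $\operatorname{Var}\hat V\le C\delta^2$.

*The matrix $R$.* Let $p_i$ be the columns of $P^{1/2}$. Then $R=\sum_i\hat\zeta_ip_ip_i^T$ and $\|p_i\|^2=P_{ii}$. The first bound of Lemma 7.1 gives
$$\mathbb E\|R\|_F^2+\mathbb E(\operatorname{tr}R)^2\le C\beta^2,\qquad\mathbb E(\operatorname{tr}R\Omega)^2\le C\sum_i(p_i^T\Omega p_i)^2\le C\delta^2 .$$
Apply the second bound to each entry of $R^2=\sum_{i,j}\hat\zeta_i\hat\zeta_jP_{ij}p_ip_j^T$:
$$\mathbb E\|R^2-\mathbb ER^2\|_F^2\le C\sum_{i,j}P_{ij}^2P_{ii}P_{jj}\le C\sum_iP_{ii}^2(P^2)_{ii}\le C\delta^2 .$$
Finally, $\mathbb ER^2=P^{1/2}(\operatorname{Cov}\hat\zeta\circ P)P^{1/2}$. Schur's product theorem gives $0\preceq\operatorname{Cov}\hat\zeta\circ P\preceq C\operatorname{diag}(P_{ii})$. Hence $\|\mathbb ER^2\|_F\le C\|P\|\beta=C\delta$. ∎

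### 7.3 Gaussian comparison: proof of Theorem 5.1

Let $\mathcal E(D)$ be the sum of the squared $20\times20$ minors of $D$. By the Cauchy–Binet formula, it is the twentieth elementary symmetric function of the squared singular values. Consequently,
$$\mathcal E(D)\ge\tau(D)^{40}/20!,\qquad\det(I+xD^TD)\ge1+x^{20}\mathcal E(D)\quad(x\ge0).\tag{7.2}$$
For the first inequality, sum over ordered tuples of distinct indices. Each successive sum omits at most 19 terms.

For a unit vector $a$, put $\mathcal G_a=\sum_ja_j(u_j^2-1)/\sqrt2$, and let $z(a)$ be its upper $\alpha$-quantile. We first show that, for all $x$,
$$|\mathbb P(\mathcal G_a>x)-\alpha|\ge\min\big\{\alpha/2,\ \alpha^{3/2}|x-z(a)|/16\big\}.\tag{7.3}$$
Gamma laws are self-decomposable, and so is the law of $\mathcal G_a$. Every self-decomposable law is unimodal (Yamazato [19]). Let $f$ be the density, and let both tails at a point $x'$ have mass at least $\alpha/2$. On one side of $x'$ the density is at most $f(x')$. Chebyshev's inequality then gives $\alpha/2\le2\ell f(x')+\ell^{-2}$ for every $\ell>0$. With $\ell=2/\sqrt\alpha$ we get $f(x')\ge\alpha^{3/2}/16$, and (7.3) follows.

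Now let $a$ and $b$ be the ordered eigenvalues of $\Gamma$ and $\Gamma+F$, each normalized to unit length. The Hoffman–Wielandt inequality gives $\|a-b\|\le C\min(1,\|F\|_F)$. By Cauchy–Schwarz and the triangle inequality for the Schatten 4-norm,
$$d:=\sum_j|a_j-b_j|(a_j^2+b_j^2)\le C\min(1,\|F\|_F)\big(\|\Gamma^2\|_F+\|F^2\|_F\big)\le C\omega .$$
Also $\max_j|a_j-b_j|^3\le2d$. The 19 largest $a_j^2$ sum to at most $1-c_1^4$. For small $\omega$, the 19 largest $b_j^2$ therefore sum to at most $1-c_1^4/2$.

The characteristic function of $\mathcal G_a$ satisfies $|f_a(t)|=\prod_j(1+2t^2a_j^2)^{-1/4}$. By (7.2), both $|f_a(t)|$ and $|f_b(t)|$ are at most $C(1+|t|)^{-10}$. Moreover,
$$\log f_a(t)=-\frac{t^2}2+\sum_jh\Big(\frac{ta_j}{\sqrt2}\Big),\qquad h(x)=x^2-\mathrm ix-\tfrac12\log(1-2\mathrm ix),$$
and $|h'(x)|\le4x^2$. Hence $|f_a(t)-f_b(t)|\le Cd\,|t|^3(1+|t|)^{-10}$. By Fourier inversion, the two distribution functions differ by at most $Cd$. Apply (7.3) at $x=z(b)$. ∎

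### 7.4 Gaussian approximation: proof of Theorem 5.2

Throughout this section, $\operatorname{rank}P\ge20$ and $\delta$ is sufficiently small.

We first check that $\tau(A)\ge c$. By Lemma 4.1, $\tau(A)^2\ge\frac12-19\cdot16\|P\|^2$, which suffices if $\|P\|\le1/40$. Otherwise $\beta\le40\delta$, and $\tau(A)\ge\tau(P)-\sqrt2\beta\ge\nu^{-1/2}-C\delta$.

**Lemma 7.2.** *There are ten disjoint index sets $\mathcal R_g,\mathcal C_g$, $g=1,\dots,5$, with the following property. Each block $D_g=(A_{ij})_{i\in\mathcal R_g,\,j\in\mathcal C_g}$ satisfies $\mathcal E(D_g)\ge c$, and all its rows and columns have norm at most $C\delta$.*

*Proof.* For index sets $S,T$ of size 20, put $\mu(S,T)=(\det A_{S,T})^2$. By (7.2), these weights have total at least some constant $c_2>0$.

The Cauchy–Binet formula and Hadamard's inequality give $\sum_T\mu(S,T)\le\prod_{i\in S}\rho_i$. Since $\sum_i\rho_i\le1$, the pairs with $i\in S\cup T$ have total weight at most $2\rho_i$.

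The pairs with $i\in S\cap T$ have total weight at most $C\rho_i^2$. To see this, bound $\mu(S,T)$ by $20!\sum_\pi\prod_{k\in S}A_{k\pi(k)}^2$, where $\pi$ runs over bijections $S\to T$. Because $A_{ii}=0$, a non-zero product has one factor from row $i$ and a different factor from column $i$. Now sum freely over all other indices.

Call $i$ heavy if $\rho_i>C_1\delta^2$. By Lemma 4.1, the heavy indices have $\sum\rho_i\le C/C_1$. For large $C_1$ and small $\delta$, the disjoint pairs $(S,T)$ without heavy indices therefore have weight at least $c_2/2$.

Assign the non-heavy indices to the ten sets independently and uniformly. Then $\mathcal E(D_g)$ has mean at least $10^{-40}c_2/2$. Reassigning $i$ changes it by at most $2\rho_i$, so its variance is at most $C\delta^2$ by the Efron–Stein inequality. By Chebyshev's inequality, some assignment works for all five $g$. ∎

Put $\mathcal I_g=\mathcal R_g\cup\mathcal C_g$, and add the heavy indices to $\mathcal I_1$.

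**Lemma 7.3.** *Fix $g$. Let $z_i$, $i\in\mathcal I_g$, be independent and centred, with $\mathbb Ez_i^2\ge1$ and $\mathbb Ez_i^4\le C$. For any fixed values of the other coordinates of $z$,*
$$|\mathbb Ee^{\mathrm itz^TAz}|\le C(1+|t|)^{-4}\qquad\text{for }|t|\le c/\delta .$$

*Proof.* We may assume $t\ge2$ and condition on the heavy coordinates. Drop the subscript $g$. Let $\varphi_i$ be the characteristic function of $z_i$, and let $\tilde z_i=z_i-z_i'$ be its symmetrization. Choose a constant $\kappa$ with $\mathbb E\tilde z_i^2\mathbf 1\{|\tilde z_i|\le\kappa\}\ge1$.

For $0<\vartheta\le1/2$, let $z_i^{[\vartheta]}$ be $\tilde z_i\mathbf 1\{|\tilde z_i|\le\kappa\}$ times an independent Bernoulli($\vartheta$) variable. Its characteristic function satisfies
$$\phi_i^\vartheta(x)=1-\vartheta\,\mathbb E(1-\cos x\tilde z_i)\mathbf 1\{|\tilde z_i|\le\kappa\}\ge\tfrac12\big(1+|\varphi_i(x)|^2\big)\ge|\varphi_i(x)| .$$
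For $|x|\le1/\kappa$ it is at most $e^{-\vartheta x^2/3}$. Since $e^{-x}$ is 1-Lipschitz on $[0,\infty)$, every vector $a$ satisfies
$$\prod_i\phi_i^\vartheta(a_i)\le e^{-\vartheta\|a\|^2/3}+\sum_ia_i^2\mathbf 1\{|a_i|>1/\kappa\}.\tag{7.4}$$

The form $z^TAz$ is the sum of $2z_{\mathcal R}^TDz_{\mathcal C}$, a function of $z_{\mathcal R}$, and a function of $z_{\mathcal C}$. Take $\vartheta=1/t$ and put $U=D^Tz_{\mathcal R}^{[\vartheta]}$. Cauchy–Schwarz in $z_{\mathcal C}$ and two uses of Fubini's theorem give
$$\begin{aligned}
|\mathbb Ee^{\mathrm itz^TAz}|^2
&\le\mathbb E\prod_{j\in\mathcal C}\big|\varphi_j\big(2t(D^T\tilde z_{\mathcal R})_j\big)\big|
\le\mathbb E\prod_{j\in\mathcal C}\phi_j^{1/2}\big(2t(D^T\tilde z_{\mathcal R})_j\big)\\
&=\mathbb E\prod_{i\in\mathcal R}\big|\varphi_i\big(2t(Dz_{\mathcal C}^{[1/2]})_i\big)\big|^2
\le\mathbb E\prod_{i\in\mathcal R}\phi_i^{\vartheta}\big(2t(Dz_{\mathcal C}^{[1/2]})_i\big)
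=\mathbb E\prod_{j\in\mathcal C}\phi_j^{1/2}(2tU_j).
\end{aligned}$$
Here the superscript on $\phi$ is the Bernoulli parameter, not a power.

By Bennett's inequality, a sum of independent centred terms bounded by $b$, with total variance at most $v_0$, exceeds $x$ in modulus with probability at most $2(\mathrm ev_0/(bx))^{x/b}$. If $t\delta$ is small enough, the terms of $2tU_j$ are bounded by $1/(20\kappa)$. Their total variance is at most $Ct^2\vartheta\delta^2\le C/t$. Thus
$$\mathbb P(|2tU_j|>1/\kappa)\le Ct^{-20}.$$
Also $\sum_j(\mathbb EU_j^4)^{1/2}\le C\|D\|_F^2\le C$. By (7.4) and Cauchy–Schwarz,
$$|\mathbb Ee^{\mathrm itz^TAz}|^2\le\mathbb Ee^{-2t^2\|U\|^2/3}+Ct^{-8}.$$

Put $t_1=t^{9/10}$, and let $u$ be an independent standard Gaussian vector. Each $t_1(Du)_i$ is Gaussian with standard deviation at most $Ct_1\delta\le Ct^{-1/10}$. Using (7.4) again,
$$\begin{aligned}
\mathbb Ee^{-2t^2\|U\|^2/3}\le\mathbb Ee^{-t_1^2\|U\|^2/2}
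&=\mathbb E\prod_{i\in\mathcal R}\phi_i^\vartheta\big(t_1(Du)_i\big)\\
&\le\det\big(I+\tfrac23t^{4/5}D^TD\big)^{-1/2}+Ct^2e^{-ct^{1/5}}.
\end{aligned}$$
By (7.2) and Lemma 7.2, this is at most $Ct^{-8}$. ∎

*Proof of Theorem 5.2.* Since $\Sigma\succeq I$, we have $\tau(\Sigma^{1/2}A\Sigma^{1/2})\ge\tau(A)\ge c$. By (7.2), $|\mathbb Ee^{\mathrm itQ^\circ}|\le C(1+|t|)^{-10}$. So $Q^\circ$ has a bounded density.

Replace the $\varepsilon_i$ by the $\gamma_i$ one at a time. At step $i$ put
$$z=(\gamma_1,\dots,\gamma_{i-1},x,\varepsilon_{i+1},\dots,\varepsilon_n),\qquad h_i(x)=\mathbb Ee^{\mathrm itz^TAz}.$$
The form $z^TAz$ is affine in $x$, with slope $\ell_i=2\sum_{j\ne i}A_{ij}z_j$. Hence $|h_i'''(x)|=|t|^3|\mathbb E\ell_i^3e^{\mathrm itz^TAz}|$.

Split $\ell_i$ into its five group sums and expand the cube. Each product involves at most three groups, so some group is absent from it and does not contain $i$. Integrate over that group first, using Lemma 7.3. Each group sum has third absolute moment at most $C\rho_i^{3/2}$. Thus, for $|t|\le c/\delta$,
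$$\sup_x|h_i'''(x)|\le C\rho_i^{3/2}|t|^3(1+|t|)^{-4}.$$
The first two moments of $\varepsilon_i$ and $\gamma_i$ agree, and $\sum_i\rho_i^{3/2}\le(\sum_i\rho_i^2)^{1/2}\le C\delta$. Taylor's formula gives
$$|\mathbb Ee^{\mathrm itQ}-\mathbb Ee^{\mathrm itQ^\circ}|\le C\delta|t|^3(1+|t|)^{-4}.$$
Esseen's smoothing inequality [20], with cutoff $c/\delta$, yields the Kolmogorov bound.

Esseen's concentration inequality [20] states that
$$\sup_x\mathbb P(|S-x|\le r)\le C(r+T^{-1})\int_{-T}^T|\mathbb Ee^{\mathrm itS}|\,dt .$$
Apply it conditionally on the errors outside $\mathcal I_g$, with $T=c/\delta$. Lemma 7.3 then gives (5.1). ∎

### 7.5 Multiplier re-sampling: proof of Theorem 5.4

We may assume that $\delta$ is small, since otherwise both bounds are trivial. We find a statistic $S$, a number $x$ and a random threshold $\hat x$ such that the test rejects exactly when $S>\hat x$, property (5.1) holds, and
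$$|\mathbb P(S>x)-\alpha|\le C\delta,\qquad|\hat x-x|\le C(\delta+\|\Delta\|)\ \text{ whenever }\|\Delta\|\le c.\tag{7.5}$$
Lemma 5.3 and Theorem 4.2 then give
$$|\mathbb P(S>\hat x)-\alpha|\le C\delta+\mathbb P(\|\Delta\|>c)+\mathbb P\big(|S-x|\le C\delta+C\|\Delta\|\big)\le C\delta,$$
which is (5.2).

**Case 1: $\operatorname{rank}P\ge20$.** Take
$$S=Q,\qquad x=z(\Sigma^{1/2}A\Sigma^{1/2})\sqrt V,\qquad\hat x=z_\alpha^\flat\hat V_+^{1/2}.$$
Then $\mathbb P(Q^\circ>x)=\alpha$. Theorem 5.2 gives (5.1) and the first part of (7.5).

Apply Theorem 5.1 with $\Gamma=\Sigma^{1/2}P\Sigma^{1/2}$ and $F=\Sigma^{1/2}(A-P)\Sigma^{1/2}$. The matrix $\Gamma$ has the spectrum of $\Omega$, and $\tau(\Omega)\ge\tau(P)\ge\nu^{-1/2}$. By Lemma 4.1, $\|\Gamma+F\|_F\ge c$ and $\omega\le C\|P\|\beta$. Hence
$$|z(\Sigma^{1/2}A\Sigma^{1/2})-z(\Omega)|\le C\delta .$$

Apply Theorem 5.1 again with $\Gamma=\Omega$ and $F=R$, so that $\omega\le C\|\Delta\|$. For small $\|\Delta\|$ we have $\|\hat\Omega\|_F\ge c$, because $\|\hat\Omega\|_F\|\Omega\|_F\ge\|\Omega\|_F^2+\operatorname{tr}R\Omega$. Hence $|z_\alpha^\flat-z(\Omega)|\le C\|\Delta\|$. Since $1\le V\le C$ and $|\hat V-V|\le\|\Delta\|$, the second part of (7.5) follows.

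For (5.3), write $2T_{LR}=\operatorname{tr}\Omega+Q+\operatorname{tr}R$. Lemma 5.3 with $\Theta=\operatorname{tr}R$, together with Theorem 5.2, gives
$$\sup_{x'}|\bar F(\operatorname{tr}\Omega+x')-\mathbb P(Q^\circ>x')|\le C\beta .$$
Now $\hat c_\alpha=\operatorname{tr}\Omega+\operatorname{tr}R+\hat x$, and $Q^\circ$ has a bounded density. Therefore
$$|\bar F(\hat c_\alpha)-\alpha|\le C(\beta+|\operatorname{tr}R|+\|\Delta\|).$$
This also holds, trivially, when $\|\Delta\|>c$. Theorem 4.2 gives (5.3).

**Case 2: $q=\operatorname{rank}P<20$.** By [Spectrum], the non-zero eigenvalues of $P$ lie in $[\nu^{-1/2},1]$. Thus $\beta\le C\delta$ and $\|R\|_F\le C\|\Delta\|$. Work in the range of $P$, where $cI\preceq\Omega\preceq CI$.

Put $\xi=\sum_ip_i\varepsilon_i$, $S=\|\xi\|^2=2T_{LR}$ and $\hat x=\hat c_\alpha$. Let $x$ be the upper $\alpha$-quantile of $u^T\Omega u$, so that $c\le x\le C$.

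We use Bentkus's theorem [21]. It concerns a sum of independent centred vectors $\xi_i\in\mathbb R^q$ with total covariance $\Gamma\succ0$. On convex sets, its law differs from $\mathcal N(0,\Gamma)$ by at most an absolute constant times $q^{1/4}\sum_i\mathbb E\|\Gamma^{-1/2}\xi_i\|^3$. Here
$$\sum_i\mathbb E\|p_i\varepsilon_i\|^3\le C\sum_iP_{ii}^{3/2}\le C(\operatorname{tr}P)^{1/2}\beta\le C\delta,$$
which proves the first part of (7.5).

Assign the indices to five groups independently and uniformly. The mean of
$$\sum_g\Big\|\sum_{i\in\mathcal I_g}p_ip_i^T-P/5\Big\|_F^2$$
is at most $\beta^2$. So there is a partition in which each group sum has covariance between $cI$ and $CI$.

The event $|S-x|\le r$ implies $\big|\|\xi\|-\sqrt x\big|\le Cr$. Given the other groups, it confines the sum over $\mathcal I_g$ to a spherical shell of width at most $Cr$. The Gaussian measure of this shell is at most $Cr$, because convex sets in $\mathbb R^q$ have standard Gaussian surface area at most $4q^{1/4}$ [22]. Bentkus's theorem, applied to the two bounding balls, now gives (5.1).

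Let $\|\Delta\|\le c$. Then $(1-C\|\Delta\|)\Omega\preceq\hat\Omega\preceq(1+C\|\Delta\|)\Omega$. So the upper $\alpha$-quantile $x^\flat$ of $T^\flat$ satisfies $|x^\flat-x|\le C\|\Delta\|$. By definition,
$$\hat c_\alpha=\operatorname{tr}\hat\Omega+(x^\flat-\operatorname{tr}\hat\Omega)\,\frac{\hat V_+^{1/2}}{\sqrt2\|\hat\Omega\|_F}.$$
Lemma 4.1 gives $|\sqrt V-\sqrt2\|\Omega\|_F|\le C\beta$. The last ratio therefore differs from one by at most $C(\delta+\|\Delta\|)$. This proves the second part of (7.5).

Finally, (5.1) gives $|\bar F(x')-\bar F(x)|\le C(|x'-x|+\delta)$ for every $x'$. Hence $|\bar F(\hat c_\alpha)-\alpha|\le C(\delta+\|\Delta\|)$, and (5.3) follows. ∎
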